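# HEREDITARY OPTIMALITY OF WEIGHTED REGULARIZATION FOR NEURAL NETWORK COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted regularization compresses a trained network by penalizing each parameter in inverse proportion to its trained magnitude. Its existing theory assumes that the trained parameters lie near an exactly sparse or low-rank solution. We remove this assumption and compare the method with the best possible pruning. Call a layer with $n$ weights *hereditarily $(k,\delta)$-prunable* if every subset of its weights can be pruned to $k$ weights with error $\delta$, allowing rescaling but no sign changes. We prove that one convex program prunes every such layer to $O(k\log(en/k))$ weights with error $O(\delta)$, in expectation. The program is the weighted $L_1$ method with each penalty weight multiplied by an independent exponential variable. The features, data and trained weights are arbitrary, and the constants are absolute. Deterministic weights and orthogonal matching pursuit can both miss this guarantee by a factor almost linear in $n$. For low-rank compression, we show that a nuclear norm with Wishart weights attains the optimal worst-case error for every Hessian spectrum, up to constant factors in the error and the rank.

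## 1 INTRODUCTION

A compression method should return a network almost as small as any other of the same accuracy. The paper *Weighted Regularization Method for Efficient Neural Network Compression* (Anonymous) uses the reciprocals of the trained parameters as weights in an $L_1$ or nuclear norm penalty. It analyzes recovery for a one-hidden-layer network with an exactly sparse and low-rank ground truth. It names as its limitation that the initial estimate must be close to such a point. The deep networks in its experiments come with no such promise, so a basic question remains: on an arbitrary trained network, how does weighted regularization compare with the best pruning?

The benchmark must be chosen with care. For arbitrary features, the sparsest accurate linear model is hard to approximate within any polylogarithmic factor, under a standard complexity assumption (Foster et al., 2015). Known comparisons with the optimum therefore involve condition numbers, which are huge when neurons are nearly redundant. Other guarantees avoid conditioning by giving a rate in terms of a norm or a spectrum, but such a rate can be far from the optimum for the network at hand.

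We use a *hereditary* benchmark: the best pruning of the hardest subnetwork. We prove that weighted regularization matches it, up to a constant in the error and one logarithm in the size, once the penalty weights are randomized. A single convex program therefore inherits every sign-preserving pruning guarantee that survives the deletion of weights, including guarantees with nonconstructive proofs.

**Organization.** Sections 3 and 4 define the model and the benchmark. Section 5 gives the algorithms, Section 6 the theorems, and Section 7 examples. Full proofs are in the appendix.

**Contributions.**

- We prove hereditary optimality of randomly weighted $L_1$ regularization for arbitrary features (Theorem 6.2, the main result). To our knowledge, no efficient pruning method was known to have this property.
- We show that the same program attains the classical sparse approximation rates with no logarithmic loss (Theorem 6.1).
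- We give a convex weighted nuclear norm program whose error at rank $O(r)$ does not depend on the largest $r^2$ Hessian eigenvalues, with a matching lower bound (Theorem 6.3).
- We derive output error bounds for deep nonlinear networks (Corollaries 6.1 and 6.2).

## 2 RELATED WORK

**Regularization-based network compression.** Inverse-magnitude weights come from the nonnegative garrote (Breiman, 1995), the adaptive lasso (Zou, 2006) and reweighted $L_1$ minimization (Candès et al., 2008). Random penalty weights have been used for stability selection (Meinshausen & Bühlmann, 2010) and posterior sampling (Newton et al., 2021). Dividing exponential variables by weights is a standard sampling device (Efraimidis & Spirakis, 2006). Our contribution is the guarantee for this combination.

**Sparse approximation.** Maurey's argument gives error of order $k^{-1/2}$ with $k$ terms (Pisier, 1981), and Baykal et al. (2019) apply sampling to network pruning. Faster rates follow from smoothness (Siegel & Xu, 2024), entropy bounds (Li & Siegel, 2024), spectral decay (Neumayer et al., 2026) or analyticity (Wang et al., 2026). These bounds do not compare with the best pruning of the given network. Natarajan (1995) and Axiotis & Sviridenko (2022) do compare with the best sparse solution, but lose a condition number.

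**Discrepancy.** Our benchmark is modeled on hereditary discrepancy (Lovász et al., 1986), and Theorem 6.2 parallels the algorithmic theorem of Bansal (2010). Eldan & Singh (2018) find partial colorings with a random linear objective. Dadush et al. (2018) and Reis & Rothvoss (2022) bound sparse approximation error by vector balancing constants. Those constants concern worst-case vectors from a convex body, whereas our benchmark concerns subnetworks with their trained coefficients.

**Low-rank network compression.** Arora et al. (2018) analyze singular value truncation, and Zhang & Saab (2025) assume approximately low-rank activations. Woodruff & Yasuda (2024) treat entrywise weighted errors. Theorem 6.3 allows any quadratic error. It is an approximate form of the fact that $O(r^2)$ linear measurements of a positive semidefinite matrix can be matched at rank $O(r)$ (Barvinok, 1995; Pataki, 1998).

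## 3 RESEARCH MODEL

Let $\mathcal H$ be a real Hilbert space, typically $L^2(\mathcal D;\mathbb R^m)$ for a population or empirical input distribution $\mathcal D$. We are given trained weights $\widehat w\in\mathbb R^n$ and features $\psi_1,\dots,\psi_n\in\mathcal H$. The error of new weights $w$ is $\|\sum_i(w_i-\widehat w_i)\psi_i\|$. This covers three settings.

1. *Weights of one layer at any depth.* The features are the layer's inputs, placed in the appropriate output coordinates.
2. *Neurons or channels.* Here $\widehat w_i\psi_i$ is the contribution of unit $i$ to the next layer, as in He et al. (2017).
3. *All layers together, in the Gauss–Newton approximation.* Here $\psi_i$ is the derivative of the network output with respect to weight $i$.

Call $a_i=\widehat w_i\psi_i$ the *atoms*, and discard any that are zero. Write $Av=\sum_i v_ia_i$ and $v_i=w_i/\widehat w_i$. The trained layer is $A\mathbf 1$, and the error is $\|A(v-\mathbf 1)\|$. The number of nonzero entries of $v$ is $\|v\|_0$. Throughout, $C$ denotes an absolute constant.

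## 4 PROBLEM FORMULATION

For $T\subseteq[n]$, the *subnetwork* on $T$ is $z_T=\sum_{i\in T}a_i$. A *pruning* of it is a vector $u\ge0$ supported in $T$. The retained weights may thus be rescaled by arbitrary positive factors.

**Definition 4.1.** The layer is *hereditarily $(k,\delta)$-prunable* if every $T\subseteq[n]$ has a pruning $u$ with $\|u\|_0\le k$ and $\|Au-z_T\|\le\delta$.

Put $c(k)=k\log(en/k)$ and $c(0)=0$, an increasing function on $[0,n]$. To treat all sizes together, define for $\gamma>0$

$$\operatorname{her}_\gamma=\max_{T\subseteq[n]}\ \min_{u\ge0,\ \operatorname{supp}u\subseteq T}\left\{\frac{\|Au-z_T\|^2}{\gamma}+c(\|u\|_0)\right\}.\tag{1}$$

The minimum exists because finitely generated cones are closed. Our goal is to prune the full layer at a cost comparable to (1), without solving any of the combinatorial problems in it.

For low-rank compression, we are given $\widehat W\in\mathbb R^{d_1\times d_2}$ and a positive semidefinite quadratic form $\|\Delta\|_H^2=\langle\Delta,H\Delta\rangle$ on matrices, such as the Gauss–Newton form. Its eigenvalues for the Frobenius inner product are $\mu_1\ge\mu_2\ge\cdots$, extended by zeros. The goal is a matrix $W$ of small rank with $\|W-\widehat W\|_H$ small.

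## 5 ALGORITHM DESIGN

**Weighted $L_1$ regularization.** The penalty of Anonymous is $\sum_i|w_i|/|\widehat w_i|$. We multiply its terms by independent variables of mean one and keep the trained signs.

> **Algorithm 1** Sparse compression
>
> **Input:** weights $\widehat w$, features $\psi_i$, and $\gamma>0$.
>
> 1. Draw independent $\xi_1,\dots,\xi_n\sim\operatorname{Exp}(1)$.
> 2. Compute
> $$v\in\operatorname*{argmin}_{v\ge0}\ \tfrac12\|A(v-\mathbf 1)\|^2+\gamma\sum_i\xi_iv_i.\tag{2}$$
>
> **Output:** $w_i=v_i\widehat w_i$.

**Remark 5.1.** Problem (2) is a convex quadratic program, and its solution is almost surely unique (Appendix A.1). Reciprocal weights and exponential variables fit together. If an atom is split into copies scaled by positive $\alpha_j$ with $\sum_j\alpha_j=1$, its cheapest price $\min_j\xi_j/\alpha_j$ is again $\operatorname{Exp}(1)$. So splitting neurons does not change the law of the compressed function.

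**Weighted nuclear norm regularization.** The matrix analogue of an exponential variable has density proportional to $e^{-\operatorname{tr}\Xi}$ on the positive semidefinite cone. This is a Wishart distribution.

> **Algorithm 2** Low-rank compression
>
> **Input:** $\widehat W$, $H$, an integer $r\ge1$, and $\lambda,\gamma>0$.
>
> 1. If $\operatorname{rank}\widehat W\le r$, return $\widehat W$. Otherwise split its singular value decomposition as $\widehat W=W_r+U\Sigma V^\top$. Here $W_r$ contains the largest $r$ singular values, and the $m\times m$ diagonal matrix $\Sigma$ contains the other nonzero ones.
> 2. Draw an $m\times(m+1)$ standard Gaussian matrix $Z$, and set $\Lambda=\frac12\Sigma^{-1/2}ZZ^\top\Sigma^{-1/2}$.
> 3. Compute
> $$X=\operatorname*{argmin}_{X\succeq0,\ \operatorname{tr}X=\operatorname{tr}\Sigma}\ \tfrac12\|U(X-\Sigma)V^\top\|_H^2+\tfrac\lambda2\|X-\Sigma\|_F^2+\gamma\langle\Lambda,X\rangle.\tag{3}$$
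>
> **Output:** $W=W_r+UXV^\top$.

**Remark 5.2.** Since $\mathbb E\Lambda=\frac{m+1}{2}\Sigma^{-1}$, the mean weights are proportional to the reciprocals of the trained singular values. Problem (3) is strongly convex, and $\|W\|_*=\|\widehat W\|_*$.

## 6 THE THEORETICAL RESULTS

### 6.1 Sparse compression

For the output of Algorithm 1, write

$$\rho=A(\mathbf 1-v),\qquad t_i=\langle a_i,\rho\rangle,\qquad p_i=\mathbb P(v_i>0),\qquad s=\sum_ip_i=\mathbb E\|v\|_0.$$

#### 6.1.1 Error and sparsity bounds

**Lemma 6.1** *(Sparsity controls the error).* *For every $i$, $\mathbb E(t_i)_+=\gamma p_i$. Moreover,*

$$\mathbb E\|\rho\|^2+\gamma\,\mathbb E\langle\xi,v\rangle\le\gamma s,\qquad\sum_i\mathbb E|t_i|\le2\gamma s.$$

**Proof.** We leave out one atom and integrate over its penalty weight. This is a continuous form of the sampling lemma of Gärtner & Welzl (2001). See Appendix A.2.

**Lemma 6.2** *(Few retained atoms lie near a small subspace).* *For every $B\subseteq[n]$ and every finite-dimensional subspace $\mathcal U\subseteq\mathcal H$,*

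$$\sum_{i\in B}p_i\le\dim\mathcal U+\frac s2+\frac2{\sqrt\gamma}\sum_{i\in B}\operatorname{dist}(a_i,\mathcal U).$$

**Proof.** Nearly dependent retained atoms would make $v$ very sensitive to $\xi$, and its average sensitivity is bounded. See Appendix A.3.

**Theorem 6.1** *(Rates without a logarithm).* *Suppose that $\dim\mathcal U\le k$ and $\sum_i\operatorname{dist}(a_i,\mathcal U)\le D$, where $k\ge1$ and $D>0$. With $\gamma=4D^2/k^2$,*

$$\mathbb E\|v\|_0\le4k,\qquad\mathbb E\|\rho\|^2\le16D^2/k.$$

**Proof.** Lemma 6.2 with $B=[n]$ gives $s\le2k+4D/\sqrt\gamma=4k$. Apply Lemma 6.1. ∎

**Remark 6.1.** The algorithm does not need to know $\mathcal U$. Taking $\mathcal U=\{0\}$ gives Maurey's rate. For normalized $\mathrm{ReLU}^p$ neurons in $L^2$ of a bounded domain in $\mathbb R^d$, Siegel & Xu (2024) give a $k$-dimensional subspace within distance $O(k^{-(2p+1)/(2d)})$ of every neuron. Theorem 6.1 then gives their optimal rate $k^{-1/2-(2p+1)/(2d)}$ per unit of $\|\widehat w\|_1$.

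#### 6.1.2 Hereditary optimality

**Theorem 6.2** *(Main result).* *For all atoms $a_1,\dots,a_n$ and all $\gamma>0$,*

$$\mathbb E\left[\frac{\|A(v-\mathbf 1)\|^2}{\gamma}+\|v\|_0\right]\le C\operatorname{her}_\gamma.$$

*In particular, suppose the layer is hereditarily $(k,\delta)$-prunable, with $1\le k\le n$ and $\delta>0$. Then $\gamma=\delta^2/c(k)$ gives*

$$\mathbb E\|v\|_0\le Ck\log(en/k),\qquad\mathbb E\|A(v-\mathbf 1)\|^2\le C\delta^2.$$

**Proof.** If the algorithm keeps many atoms, we construct a subnetwork that is hard to prune by intersecting two random selections. The first uses a Cauchy combination of the algorithm's residuals, and forces any accurate pruning to carry a large total mass. The second uses a Gaussian vector, and prevents a few atoms with that mass from cancelling each other's errors. See Appendix A.4.

**Remark 6.2.** The size and error of an output can be computed, so $k$ and $\delta$ need not be known: one can try a geometric grid of values of $\gamma$. By Markov's inequality, the best of $j$ independent runs has cost at most $2C\operatorname{her}_\gamma$ with probability at least $1-2^{-j}$.

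**Corollary 6.1** *(Deep networks).* *Let $f$ be a scalar feedforward network of depth $L$, with a 1-Lipschitz activation, square-integrable inputs, and at most $n$ incoming weights per neuron. Suppose each neuron of layer $l$ has incoming $L_1$ norm at most $B_l$. Suppose also that its preactivation is hereditarily $(k,\delta_l)$-prunable by prunings that preserve the $L_1$ norm of the weights in $T$. Running Algorithm 1 on each neuron, with one coordinate appended to the atoms, gives a network $\widetilde f$ with at most $Ck\log(en/k)$ expected incoming weights per neuron and*

$$\mathbb E\|\widetilde f-f\|_{L^2(\mathcal D)}\le C\sum_{l=1}^L\delta_l\prod_{l'>l}B_{l'}.$$

**Proof.** The appended coordinate controls the $L_1$ norms of the pruned neurons. See Appendix A.6.

### 6.2 Low-rank compression

**Theorem 6.3** *(Optimal error for each spectrum).* *Let $\nu\ge\|\widehat W\|_*$ and $\lambda\ge\mu_{r^2+1}$ be positive, and set $\gamma=\lambda\nu^2/r^3$. The output of Algorithm 2 satisfies*

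$$\mathbb E\operatorname{rank}W\le7r,\qquad\mathbb E\left[\|W-\widehat W\|_H^2+\lambda\|W-\widehat W\|_F^2\right]\le\frac{18\lambda\nu^2}{r}.$$

*Conversely, let $d_1,d_2\ge2r$. For every prescribed spectrum there are $H$ with that spectrum and $\widehat W$ with $\|\widehat W\|_*=\nu$ such that every $W$ of rank at most $r$ has $\|W-\widehat W\|_H^2\ge\mu_{4r^2}\nu^2/(4r)$.*

**Proof.** The error and the squared rank are both controlled by the degrees of freedom of (3). We bound these by integration by parts, in the manner of Stein (1981). See Appendix A.5.

**Corollary 6.2** *(A layer of a smooth network).* *Let $f_W(x)=F(x,W\psi(x))$. Suppose that $\|\psi(x)\|\le1$, that $\|\nabla_zF(x,\widehat W\psi(x))\|\le1$, and that $\nabla_zF(x,\cdot)$ is $\beta$-Lipschitz. If $\|\widehat W\|_*\le\nu$, one run of Algorithm 2 yields $W$ with*

$$\mathbb E\operatorname{rank}W\le8r,\qquad\mathbb E\|f_W-f_{\widehat W}\|_{L^2(\mathcal D)}\le(5\nu+9\beta\nu^2)\,r^{-3/2}.$$

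**Proof.** We keep the leading input directions and compress the rest in the Gauss–Newton form. See Appendix A.6.

## 7 EXAMPLES

Let $e_0,e_1,\dots$ be orthonormal.

**Deterministic weights fail.** Let $\widehat w_i=1/n$ and $\psi_i=e_0+e_i$. Up to the scales of the two components, this is the average of $n$ sigmoid neurons that read independent Gaussian inputs. The layer is hereditarily $(k,k^{-1/2})$-prunable: if $|T|>k$, give any $k$ atoms of $T$ the multiplier $|T|/k$.

With $\xi=\mathbf 1$, the objective is strictly convex and invariant under permutations, so its minimizer is a multiple of $\mathbf 1$. It keeps all $n$ weights or has error at least 1. The same holds without the sign constraint, with a quadratic proximal term, and after repeated reweighting. By Theorem 6.1, Algorithm 1 keeps at most $4k$ weights with squared error at most $16/k$, in expectation.

**Orthogonal matching pursuit fails.** Let $a_1=e_0/2+e_1$, $a_2=e_0/2-e_1$, and $a_i=\eta(e_0+e_i)$ for $3\le i\le n$. This layer is hereditarily $(2,2\eta n)$-prunable. Suppose the pursuit has selected a set $J$ of $j$ small atoms. As $\eta\to0$, its residual tends to $(e_0-\sum_{i\in J}e_i)/(j+1)$.

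The normalized correlation of this residual is $1/(\sqrt2(j+1))$ with an unused small atom, and only $1/(\sqrt5(j+1))$ with $a_1$ or $a_2$. So for small $\eta$, the pursuit selects all $n-2$ small atoms first and still has error about $n^{-1/2}$. Algorithm 1 reaches error $O(\eta n)$ with $O(\log n)$ atoms.

**Norm and width bounds can be far from the benchmark.** Let $a_1=e_0$ and $a_i=e_i/n$ for $i\ge2$. This layer is hereditarily $(1,n^{-1/2})$-prunable. Every $k$-dimensional subspace has $\sum_i\operatorname{dist}(a_i,\mathcal U)\ge(n-1-k)/n$. Hence Theorem 6.1, and every rate it implies, needs $\Omega(n)$ atoms to certify error $O(n^{-1/2})$. Theorem 6.2 needs $O(\log n)$.

**Some dependence on $n$ is necessary.** The following is proved in Appendix A.7.

**Proposition 7.1.** *For $n=2^m$ there is a hereditarily $(2,2m^{-1/4})$-prunable layer with the following property. For each fixed $K\ge1$, all sufficiently large $m$ and all $\gamma$, if $\mathbb E\|\rho\|^2\le K^2m^{-1/2}$, then $s\ge\sqrt m/(10^4K^2)$.*

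## 8 CONCLUSION

With exponential randomization, weighted $L_1$ regularization matches the best hereditary pruning of any trained layer, up to a constant in the error and a logarithm in the size. No sparse ground truth is needed. Wishart weights give a worst-case optimal counterpart for low-rank compression.

Several limitations remain. The benchmark excludes sign changes, and the constant in Theorem 6.2 is large and unoptimized. At constant $k$, the worst-case size overhead of Algorithm 1 is determined only between $\sqrt{\log n}$ and $\log n$. For deep networks, the comparison with the optimum is made layer by layer or in the Gauss–Newton approximation. A hereditary version of Theorem 6.3 is open.

## REFERENCES

Anonymous. Weighted regularization method for efficient neural network compression. Manuscript under double-blind review.

S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

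K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.

N. Bansal. Constructive algorithms for discrepancy minimization. *FOCS*, 2010.

A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry*, 1995.

C. Baykal, L. Liebenwein, I. Gilitschenski, D. Feldman, and D. Rus. Data-dependent coresets for compressing neural networks with applications to generalization bounds. *ICLR*, 2019.

L. Breiman. Better subset regression using the nonnegative garrote. *Technometrics*, 1995.

E. Candès, M. Wakin, and S. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications*, 2008.

D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.

P. Efraimidis and P. Spirakis. Weighted random sampling with a reservoir. *Information Processing Letters*, 2006.

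R. Eldan and M. Singh. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures & Algorithms*, 2018.

D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. *COLT*, 2015.

B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

Y. He, X. Zhang, and J. Sun. Channel pruning for accelerating very deep neural networks. *ICCV*, 2017.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

Y. Li and J. Siegel. Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*, 2024.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.

N. Meinshausen and P. Bühlmann. Stability selection. *Journal of the Royal Statistical Society B*, 2010.

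B. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 1995.

S. Neumayer, M. Schäfer, and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

M. Newton, N. Polson, and J. Xu. Weighted Bayesian bootstrap for scalable posterior distributions. *Canadian Journal of Statistics*, 2021.

G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 1998.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 2024.

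C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

H.-Y. Wang, M. Wang, and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

D. Woodruff and T. Yasuda. Reweighted solutions for weighted low rank approximation. arXiv:2406.02431, 2024.

S. Zhang and R. Saab. Theoretical guarantees for low-rank compression of deep neural networks. arXiv:2502.02766, 2025.

H. Zou. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 2006.

## A APPENDIX

### A.1 Preliminary

Replacing $a_i$ by $a_i/\sqrt\gamma$ reduces Lemmas 6.1 and 6.2 and Theorem 6.2 to the case $\gamma=1$. We assume this in A.1–A.4. We may also take $\mathcal H$ to be finite-dimensional.

For positive $\xi$, problem (2) is coercive and has a minimizer. All minimizers have the same residual $\rho$, by strict convexity of the squared norm. Comparison with $v=0$ gives $\|\rho\|\le\|A\mathbf 1\|$. A vector $v\ge0$ is optimal exactly when

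$$t_i\le\xi_i\ \text{ for all }i,\qquad t_i=\xi_i\ \text{ whenever }v_i>0.\tag{4}$$

The optimal value is concave in $\xi$, and each minimizer is a supergradient of it. Hence the minimizer is unique for almost every $\xi$, and $v_i$ is nonincreasing in $\xi_i$. On the exceptional null set, choose the minimizer of least norm.

Write $S=\operatorname{supp}v$. When the minimizer is unique, the atoms in $S$ are linearly independent. Otherwise the objective would be affine on a feasible segment with midpoint $v$, and therefore constant on it.

### A.2 The proof of Lemma 6.1

Fix all $\xi_j$ with $j\ne i$. Let $v'$ minimize (2) under the additional constraint $v_i=0$, and put $\tau_i=\langle a_i,A(\mathbf 1-v')\rangle$. This number does not depend on $\xi_i$ or on the choice of $v'$.

If $\xi_i>\tau_i$, then $v'$ satisfies (4). Thus $t_i=\tau_i<\xi_i$ and $v_i=0$. If $\xi_i<\tau_i$, a minimizer with $v_i=0$ would have $t_i=\tau_i>\xi_i$, contrary to (4). Thus $v_i>0$ and $t_i=\xi_i$.

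Integrating over $\xi_i$ gives

$$\mathbb E_{\xi_i}(t_i)_+=\mathbb E_{\xi_i}\min\{\xi_i,(\tau_i)_+\}=1-e^{-(\tau_i)_+}=\mathbb P_{\xi_i}(v_i>0).$$

Therefore $\mathbb E(t_i)_+=p_i$. Also, by (4),

$$\sum_it_i=\langle A\mathbf 1,\rho\rangle=\|\rho\|^2+\langle\xi,v\rangle\ge0.$$

The first inequality of the lemma follows from $t_i\le(t_i)_+$. The second follows from $|t_i|=2(t_i)_+-t_i$. ∎

### A.3 The proof of Lemma 6.2

**Step 1. Average sensitivity.** For $i\in S$, let $d_i$ be the distance from $a_i$ to the span of the other atoms in $S$. By A.1 and A.2, almost surely the Gram matrix $G_S$ of these atoms is invertible and $t_j<\xi_j$ for all $j\notin S$. Near such a point $\xi$, conditions (4) show that the solution is

$$v_S=G_S^{-1}(A_S^*A\mathbf 1-\xi_S),\qquad v_{S^c}=0.$$

Hence $-\partial v_i/\partial\xi_i$ equals $(G_S^{-1})_{ii}=d_i^{-2}$ if $i\in S$, and equals zero otherwise.

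Fix the other coordinates and regard $v_i$ as a function of $x=\xi_i$. It is nonnegative and nonincreasing, so $\int_y^\infty(-v_i'(x))\,dx\le v_i(y)$. Since $x^2e^{-x}\le\int_0^x2ye^{-y}dy$, Tonelli's theorem gives

$$\int_0^\infty x^2e^{-x}(-v_i'(x))\,dx\le2\int_0^\infty ye^{-y}v_i(y)\,dy.$$

Taking expectations, summing over $i$ and using Lemma 6.1, we obtain

$$\mathbb E\sum_{i\in S}\frac{\xi_i^2}{d_i^2}\le2\,\mathbb E\langle\xi,v\rangle\le2s.\tag{5}$$

**Step 2. Counting.** Let $Q$ project orthogonally onto $\mathcal U^\perp$, and put $\delta_i=\|Qa_i\|$ and $D=\sum_{i\in B}\delta_i$. Let $S'=\{i\in S\cap B:\xi_i>\delta_i\}$. Since $\mathbb P(\xi_i\le\delta_i)\le\delta_i$,

$$\mathbb E|S\cap B|\le\mathbb E|S'|+D.$$

Let $(a_i^*)_{i\in S'}$ be the dual basis of $(a_i)_{i\in S'}$ within their span. Since $S'\subseteq S$, we have $\|a_i^*\|\le1/d_i$. The orthogonal projection onto that span is $\Pi=\sum_{i\in S'}a_i(a_i^*)^\top$. Consequently,

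$$|S'|=\operatorname{tr}((I-Q)\Pi)+\operatorname{tr}(Q\Pi)\le\dim\mathcal U+\sum_{i\in S'}\frac{\delta_i}{d_i}\le\dim\mathcal U+\sum_{i\in S'}\left(\frac{\xi_i^2}{4d_i^2}+\frac{\delta_i^2}{\xi_i^2}\right).$$

Now use (5) and $\mathbb E[\delta_i^2\xi_i^{-2}\mathbf 1\{\xi_i>\delta_i\}]\le\delta_i$. They give $\mathbb E|S'|\le\dim\mathcal U+s/2+D$, which proves the lemma. ∎

### A.4 The proof of Theorem 6.2

Put $h=\operatorname{her}_1>0$. Let $k_0\le n$ be the largest nonnegative integer with $c(k_0)\le h$. For each $T$, fix a minimizer $u^T$ in (1). Then

$$u^T\ge0,\qquad\operatorname{supp}u^T\subseteq T,\qquad\|u^T\|_0\le k_0,\qquad\|Au^T-z_T\|\le\sqrt h.\tag{6}$$

Below, $g$ is a standard Gaussian vector in $\mathcal H$.

**Lemma A.1.** *For each fixed linear map $L$ on $\mathcal H$, there is a random variable $M\ge0$ with $\mathbb EM\le\sqrt{6h}$ such that $\langle g,LAu\rangle\le M\|LAu\|$ for all $u$ with $\|u\|_0\le k_0$.*

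**Proof.** Let $M$ be the largest norm of the projection of $g$ onto $\operatorname{span}\{La_i:i\in J\}$, over all $J$ of size $k_0$. There are $\binom n{k_0}\le e^h$ such sets. Each squared norm is chi-squared with at most $k_0\le h$ degrees of freedom. Thus $\mathbb Ee^{M^2/4}\le e^h2^{h/2}$, and Jensen's inequality gives $\mathbb EM^2\le6h$. ∎

The next lemma shows that all subnetworks lie near one small subspace. Its weights are a variant of the change of density of Lewis (1978).

**Lemma A.2.** *There is a subspace $\mathcal U$ with $\dim\mathcal U\le200h$ and $\operatorname{dist}(z_T,\mathcal U)^2\le200h$ for all $T$.*

**Proof.** Define $\varphi(x)=0$ for $x\le1$ and $\varphi(x)=\log x+1/x-1$ for $x>1$. This function is $C^1$, nonnegative, nondecreasing and unbounded, with $\varphi'(x)=(x-1)/x^2$ for $x>1$. Over $\ell\in(0,\infty)^n$, minimize

$$\operatorname{tr}\varphi(\Gamma)+\sum_i\ell_i,\qquad\text{where }\ \Gamma=\sum_i\frac{a_ia_i^\top}{\ell_i}.$$

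The objective is at least $\varphi(\|a_i\|^2/\ell_i)+\ell_i$ for each $i$, so a minimizer exists. At this minimizer put $N=\varphi'(\Gamma)$ and $b=\sum_i\ell_i$. Differentiating in $\ell_i$ gives $\ell_i^2=a_i^\top Na_i$. Therefore

$$b=\operatorname{tr}(N\Gamma)=\sum_{x>1}(1-1/x),\tag{7}$$

where the sum runs over the eigenvalues of $\Gamma$. The formula for $\varphi'$ also gives

$$0\preceq N\preceq I,\qquad\operatorname{tr}N\le b,\qquad N^{1/2}\Gamma N^{1/2}\preceq I.$$

By Cauchy–Schwarz, for all $T$ and $y$,

$$\langle y,z_T\rangle^2\le b\,y^\top\Gamma y.\tag{8}$$

Let $\mathcal U$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above 2. Then (7) gives $\dim\mathcal U\le2b$, and (8) gives $\operatorname{dist}(z_T,\mathcal U)^2\le2b$. It remains to show that $b\le100h$.

Take $T=\{i:\langle g,N^{1/2}a_i\rangle>0\}$. Since $\|N^{1/2}a_i\|=\ell_i$, we have $\mathbb E\langle g,N^{1/2}z_T\rangle=b/\sqrt{2\pi}$. By (8), $\|N^{1/2}z_T\|\le\sqrt b$. Write $z_T=(z_T-Au^T)+Au^T$, and apply (6) and Lemma A.1 with $L=N^{1/2}$. This gives

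$$\langle g,N^{1/2}z_T\rangle\le\|N^{1/2}g\|\sqrt h+M(\sqrt b+\sqrt h).$$

Taking expectations,

$$b/\sqrt{2\pi}\le(1+\sqrt6)\sqrt{bh}+\sqrt6\,h.$$

This quadratic inequality forces $\sqrt{b/h}<10$. ∎

We now prove the theorem. By Lemma 6.1 it suffices to show $s\le Ch$, and we may assume $s>0$. Let $Q$ project onto the orthogonal complement of the subspace in Lemma A.2. Put $q_i=\mathbb E|t_i|$ and $q(T)=\sum_{i\in T}q_i$. Lemma 6.1 gives

$$p_i\le q_i,\qquad q([n])\le2s,\qquad\mathbb E\|\rho\|\le\sqrt s.$$

**Step 1. Many atoms are far from the subspace.** Let $T_0=\{i:\|Qa_i\|>q_i/16\}$. Its complement $B$ satisfies $\sum_{i\in B}\|Qa_i\|\le s/8$. Lemma 6.2 gives $\sum_{i\in B}p_i\le200h+3s/4$, and hence

$$q(T_0)\ge s/4-200h.\tag{9}$$

**Step 2. A Cauchy selection.** We find a vector $y$ with $\|y\|\le16\sqrt s$ such that

$$T_1=\{i\in T_0:\ q_i/\sqrt3\le\langle a_i,y\rangle\le\sqrt3\,q_i\}\quad\text{satisfies}\quad q(T_1)\ge q(T_0)/12.\tag{10}$$

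The mean of a bounded finite-dimensional random vector is a finite convex combination of its values. Apply this to $(|t_1|,\dots,|t_n|,\|\rho\|)$, and absorb the convex coefficients into the corresponding residuals. We obtain finitely many nonzero vectors $y_j$ with

$$\sum_j|\langle a_i,y_j\rangle|=q_i\ \text{ for all }i,\qquad\sum_j\|y_j\|\le\sqrt s.$$

Let $y=\sum_j\zeta_jy_j$, where the $\zeta_j$ are independent standard Cauchy variables. By 1-stability, $\langle a_i,y\rangle$ has the law of $q_i\zeta_1$. Since $\mathbb P(1/\sqrt3\le\zeta_1\le\sqrt3)=1/6$, we get $\mathbb E\,q(T_1)=q(T_0)/6$.

We bound $\|y\|$ by the usual truncation for stable sums (Ledoux & Talagrand, 1991). For $a>0$,

$$\mathbb P(|\zeta_1|>a)\le\frac2{\pi a},\qquad\mathbb E[\zeta_1^2\mathbf 1\{|\zeta_1|\le a\}]\le\frac{2a}\pi.$$

Truncate $\zeta_j$ at $x/\|y_j\|$. Use a union bound for the event that some term is truncated, and Chebyshev's inequality for the sum of the independent symmetric truncated terms. The result is

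$$\mathbb P(\|y\|>x)\le\frac4{\pi x}\sum_j\|y_j\|.$$

At $x=16\sqrt s$ this is less than $1/12$. Since $q(T_1)\le q(T_0)$ always,

$$\mathbb E\big[q(T_1)\mathbf 1\{\|y\|\le16\sqrt s\}\big]\ge q(T_0)/12.$$

So some realization has $\|y\|\le16\sqrt s$ and satisfies (10). Fix it.

**Step 3. A Gaussian selection.** Let

$$T=\{i\in T_1:\langle g,Qa_i\rangle\ge\|Qa_i\|\},\qquad u=u^T.$$

A standard normal variable exceeds 1 with probability greater than $1/7$, so $\mathbb E\,q(T)\ge q(T_0)/84$. Every $i\in T$ satisfies

$$\langle a_i,y\rangle\le\sqrt3\,q_i\le16\sqrt3\,\|Qa_i\|\le16\sqrt3\,\langle g,Qa_i\rangle.$$

Because $u\ge0$ and $\operatorname{supp}u\subseteq T$, we may multiply by $u_i$ and sum. Lemma A.1 with $L=Q$, Lemma A.2 and (6) then give

$$\langle Au,y\rangle\le16\sqrt3\,M\|QAu\|\le16\sqrt3\,(\sqrt{200}+1)M\sqrt h.$$

On the other hand, (6) and (10) give

$$\langle Au,y\rangle\ge\langle z_T,y\rangle-\|y\|\sqrt h\ge q(T)/\sqrt3-16\sqrt{sh}.$$

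Combine these two bounds, take the expectation over $g$, and use (9):

$$s/4-200h\le q(T_0)\le C\sqrt{sh}+Ch.$$

Therefore $s\le Ch$, which proves the first statement.

Finally, hereditary $(k,\delta)$-prunability gives $\operatorname{her}_\gamma\le\delta^2/\gamma+c(k)$. At the stated value of $\gamma$, the right side is $2c(k)$. This proves the second statement. ∎

### A.5 The proof of Theorem 6.3

Assume $\operatorname{rank}\widehat W>r$. Let $\mathbb S$ be the space of symmetric $m\times m$ matrices, of dimension $\bar m=m(m+1)/2$. Write the quadratic part of (3) as $\frac12\langle X-\Sigma,\mathcal G(X-\Sigma)\rangle$. Since $X\mapsto UXV^\top$ is an isometry and $\lambda\ge\mu_{r^2+1}$, there is an operator $\mathcal B\succeq0$ on $\mathbb S$ with

$$\operatorname{rank}\mathcal B\le r^2,\qquad\lambda\operatorname{Id}\preceq\mathcal G\preceq\mathcal B+2\lambda\operatorname{Id}.\tag{11}$$

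The Wishart matrix $\Lambda$ has density proportional to $e^{-\langle\Sigma,\Lambda\rangle}$ on the positive semidefinite cone, and $\mathbb E\langle\Sigma,\Lambda\rangle=\bar m$.

**Lemma A.3.** *Let $Y$ be a Lipschitz map from this cone to $\mathbb S$ such that $z^\top Y(\Lambda)z\ge0$ whenever $\Lambda z=0$. Then $\mathbb E\operatorname{div}Y\le\mathbb E\langle\Sigma,Y\rangle$.*

**Proof.** Apply the divergence theorem to $Ye^{-\langle\Sigma,\Lambda\rangle}$ on the cone intersected with a large ball. The spherical boundary term tends to zero by exponential decay. At almost every boundary point of the cone, the outward normal is $-zz^\top$ for a unit kernel vector $z$. So the remaining boundary term is nonpositive. ∎

**Step 1. Degrees of freedom.** Define $X(\Lambda)$ by (3) for all $\Lambda\in\mathbb S$. Adding the variational inequalities at two points gives

$$\langle X-X',\mathcal G(X-X')\rangle\le-\gamma\langle\Lambda-\Lambda',X-X'\rangle.\tag{12}$$

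Thus $X$ is Lipschitz. Moreover, $\gamma X$ is the gradient of the concave optimal value. So almost everywhere $X$ has derivative $-\gamma\mathcal K$, where $\mathcal K$ is symmetric and positive semidefinite. By (12), $\mathcal{KGK}\preceq\mathcal K$, and hence

$$0\preceq\mathcal J:=\mathcal K^{1/2}\mathcal G\mathcal K^{1/2}\preceq\operatorname{Id}.$$

Put $\mathrm{df}=\operatorname{tr}\mathcal J=\operatorname{tr}(\mathcal{KG})$. Let $\kappa$ be the least eigenvalue of the gradient $\gamma\Lambda+\mathcal G(X-\Sigma)$, and set

$$Y_1=\gamma\Lambda+\mathcal G(X-\Sigma)-\kappa I\succeq0.$$

A feasible $X$ is optimal exactly when $Y_1X=0$.

Let $j=\operatorname{rank}X$. Let $B\in\mathbb S$ be traceless, with range contained in that of $X$. For small $\epsilon$, the matrix $X+\epsilon B$ is feasible. It is optimal for $\Lambda-\epsilon\mathcal GB/\gamma$, because the gradient is unchanged. Hence $\mathcal{KG}B=B$. Counting these eigenvectors gives

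$$j(j+1)/2\le1+\mathrm{df}.\tag{13}$$

Adding $\epsilon I$ to $\Lambda$ leaves $X$ unchanged and adds $\gamma\epsilon$ to $\kappa$. So $\operatorname{div}Y_1=\gamma(\bar m-\mathrm{df}-1)$. Also,

$$\langle\Sigma,Y_1\rangle=\langle\Sigma-X,Y_1\rangle\le\gamma\langle\Sigma,\Lambda\rangle-\langle X-\Sigma,\mathcal G(X-\Sigma)\rangle.$$

Lemma A.3 therefore gives

$$\mathbb E\langle X-\Sigma,\mathcal G(X-\Sigma)\rangle\le\gamma(1+\mathbb E\,\mathrm{df}).\tag{14}$$

**Step 2. Two further vector fields.** Put $\theta=r^2/\nu$ and $R=\theta(\theta I+\Lambda)^{-1}$. Define operators on $\mathbb S$ by $\mathcal RB=RBR$ and $\mathcal M=\operatorname{Id}-\mathcal R$. Both are positive semidefinite, and $dR=-R(d\Lambda)R/\theta$. For symmetric $P$ and $P'$, the map $B\mapsto PBP'+P'BP$ has trace $\operatorname{tr}P\operatorname{tr}P'+\operatorname{tr}(PP')$ on $\mathbb S$.

The field $Y_2=\theta(I-R)\succeq0$ has divergence $\operatorname{tr}\mathcal R\ge(\operatorname{tr}R)^2/2$. By Lemma A.3,

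$$\mathbb E\operatorname{tr}\mathcal R\le\theta\operatorname{tr}\Sigma\le r^2,\qquad\mathbb E\operatorname{tr}R\le\sqrt2\,r.\tag{15}$$

Next take $Y_3=RXR-X$. If $\Lambda z=0$, then $Rz=z$ and $z^\top Y_3z=0$. The divergence is

$$\operatorname{div}Y_3=\gamma\operatorname{tr}(\mathcal{MK})-\theta^{-1}\big[\operatorname{tr}R\operatorname{tr}(RXR)+\operatorname{tr}(R^3X)\big].$$

We have $0\preceq R\preceq I$ and $\operatorname{tr}X\le\nu$. Since $\|\Sigma\|_{\rm op}\le\nu/r$, we also have $\langle\Sigma,Y_3\rangle\le\nu^2/r$. Lemma A.3 and (15) give

$$\gamma\,\mathbb E\operatorname{tr}(\mathcal{MK})\le\frac\nu\theta(\sqrt2\,r+1)+\frac{\nu^2}r\le\frac{7\nu^2}{2r}.\tag{16}$$

**Step 3. The upper bound.** Let $\mathcal P$ project onto the eigenvectors of $\mathcal R$ with eigenvalue above $1/2$. Then $\operatorname{rank}\mathcal P\le2\operatorname{tr}\mathcal R$ and $\operatorname{Id}\preceq\mathcal P+2\mathcal M$. By (11),

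$$\mathcal J\preceq\mathcal K^{1/2}(\mathcal B+2\lambda\mathcal P)\mathcal K^{1/2}+4\lambda\mathcal K^{1/2}\mathcal M\mathcal K^{1/2}.$$

Bound the trace of $\mathcal J$ on the range of the first summand using $\mathcal J\preceq\operatorname{Id}$. Bound it on the orthogonal complement using the second summand. This gives

$$\mathrm{df}\le r^2+2\operatorname{tr}\mathcal R+4\lambda\operatorname{tr}(\mathcal{MK}).$$

With $\gamma=\lambda\nu^2/r^3$, (15) and (16) yield $1+\mathbb E\,\mathrm{df}\le18r^2$. Then (13) gives $\mathbb Ej\le6r$, so $\mathbb E\operatorname{rank}W\le7r$. Inequality (14) gives the error bound.

**Step 4. The lower bound.** Choose the leading $4r^2$ eigenvectors of $H$ to span the matrices supported on the upper left $2r\times2r$ block. Let $\widehat W$ equal $\frac\nu{2r}I$ on that block and zero elsewhere. If $\operatorname{rank}W\le r$, its upper left block also has rank at most $r$. The Eckart–Young theorem gives $\|W-\widehat W\|_H^2\ge\mu_{4r^2}\,r\,(\nu/2r)^2$. ∎

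### A.6 The proofs of Corollaries 6.1 and 6.2

**Corollary 6.1.** Treat each neuron independently, using the features of the original network. Leave unchanged any neuron with at most $k$ nonzero weights. Append the coordinate $\kappa|\widehat w_i|$ to atom $i$. A pruning that preserves the $L_1$ norm has no error in this coordinate, so Theorem 6.2 applies for every $\kappa$. It gives the stated size, expected local error at most $C\delta_l$, and

$$\mathbb E\|w\|_1\le B_l+C\delta_l/\kappa\le(1+1/L)B_l$$

when $\kappa$ is large enough.

Let $\varepsilon_l$ be the largest expected $L^2$ error of a preactivation in layer $l$ of the pruned network, with $\varepsilon_0=0$. Let $\widetilde\psi_i$ be its input features in that network. Its error equals

$$\sum_i(w_i-\widehat w_i)\psi_i+\sum_iw_i(\widetilde\psi_i-\psi_i).$$

The weights $w$ are independent of the lower layers, and the activation is 1-Lipschitz. Thus $\varepsilon_l\le C\delta_l+(1+1/L)B_l\varepsilon_{l-1}$. Iterate, using $(1+1/L)^L\le e$. ∎

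**Corollary 6.2.** Let $P$ project onto the leading $r$ eigenvectors of $\mathbb E_x\psi\psi^\top$. The remaining eigenvalues are at most $1/r$. Define

$$\|\Delta\|_H^2=\mathbb E_x\langle\nabla_zF(x,\widehat W\psi(x)),\Delta\psi(x)\rangle^2.$$

Then $\operatorname{tr}H\le1$, so $\lambda=r^{-2}$ is admissible. Apply Algorithm 2 to $\widehat W(I-P)$, and add $\widehat WP$ to its output. The resulting $W$ has expected rank at most $8r$. The difference $\Delta=W-\widehat W$ satisfies

$$\Delta P=0,\qquad\mathbb E\|\Delta\|_H^2\le18\nu^2/r^3,\qquad\mathbb E\|\Delta\|_F^2\le18\nu^2/r.$$

Moreover, $\mathbb E_x\|\Delta\psi\|^4\le\|\Delta\|_F^2\,\mathbb E_x\|\Delta\psi\|^2\le\|\Delta\|_F^4/r$. Taylor's theorem gives

$$\|f_W-f_{\widehat W}\|_{L^2}\le\|\Delta\|_H+\frac\beta{2\sqrt r}\|\Delta\|_F^2.$$

Taking expectations completes the proof. ∎

### A.7 The proof of Proposition 7.1

Index the atoms by $\sigma\in\{\pm1\}^m$, and set $a_\sigma=n^{-1}(1,\sigma/\sqrt m)\in\mathbb R^{1+m}$.

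**Step 1. Hereditary prunability.** Let $T$ have density $\alpha>0$, and let $d$ be the Hamming distance between $T$ and $-T$. Let $\chi$ denote Hamming distance to $T$. For a uniform point of the cube, the bounded differences inequality gives, for $x\ge0$,

$$\alpha^2e^{xd}\le\mathbb Ee^{x\chi}\,\mathbb Ee^{-x\chi}\le e^{x^2m/4}.$$

Taking $x=2d/m$ shows that $d\le\sqrt{2m\log(1/\alpha)}$. So two points of $T$ agree in only $d$ coordinates. Give each the multiplier $|T|/2$. The first coordinate of $z_T$ is then matched exactly. Bessel's inequality gives $\|n^{-1}\sum_{\sigma\in T}\sigma\|\le1$. The error is therefore at most $\alpha\sqrt{d/m}+m^{-1/2}\le2m^{-1/4}$.

**Step 2. The algorithm's output.** Suppose $s\le\bar s:=\sqrt m/(10^4K^2)$. By Lemma 6.1 and Markov's inequality, with probability at least $1/4$,

$$\langle\xi,v\rangle\le4\bar s,\qquad\|v\|_0\le4\bar s,\qquad\|\rho\|\le2Km^{-1/4}.\tag{17}$$

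Let $J=\{\sigma:\xi_\sigma\le m^{0.9}/n\}$. With probability $1-o(1)$, $|J|\le2m^{0.9}$. Given such a size, $J$ is a uniform subset, within total variation distance $o(1)$ of an independent uniform sample. An $m\times o(m)$ matrix of independent signs has least singular value at least $\sqrt m/2$ with probability $1-o(1)$ (Vershynin, 2010, Theorem 5.39). So for large $m$ we can fix an outcome where this bound holds for the columns in $J$ and (17) also holds.

By (17), $n^{-1}\sum_{\sigma\notin J}v_\sigma\le4\bar s/m^{0.9}=O(m^{-0.4})$. The first coordinate of $\rho$ then shows that $n^{-1}\sum_{\sigma\in J}v_\sigma\ge1/2$. Since $\sum_\sigma\sigma=0$, the other coordinates give

$$\|\rho\|\ge\frac{\|v_J\|_2}{2n}-O(m^{-0.4})\ge\frac1{8\sqrt{\bar s}}-O(m^{-0.4})>2Km^{-1/4}$$

for large $m$. This contradicts (17). ∎
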